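# Degree-independent convergence of a Levenberg-Marquardt method for random sparse polynomial systems with a common support

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou showed that the modified Levenberg-Marquardt (MLM) method with a nonmonotone line search approaches stationarity, and that its rate is cubic if it converges to a solution satisfying a local error bound. We ask when a Levenberg-Marquardt method does reach a solution. We consider at most $n$ complex Laurent polynomials in $n$ variables which share $N$ monomials with a full-dimensional Newton polytope. Suppose that the coefficients are independent, have densities bounded by $\phi$, and form a matrix of norm at most one. Then, with probability $1-O(\delta)$, damped and scaled Levenberg-Marquardt steps from a suitable random point reach a point from which the MLM method converges cubically to an exact solution. The number of steps is polynomial in $N$, $\phi$ and $1/\delta$, and does not depend on the degrees. This answers a high-probability form of the sparse version of Smale's 17th problem for common supports, in a real-number model with elementary functions. We also show that the problem with different supports is at least as hard as the colorful Carathéodory problem.

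**Keywords.** Nonlinear equations, Levenberg-Marquardt method, sparse polynomial systems, global convergence, cubic convergence.

**AMS subject classification.** 65H10, 65K05, 65Y20.

## 1 Introduction

Let $a_1,\dots,a_N\in\mathbb Z^n$ affinely span $\mathbb R^n$, and let $C\in\mathbb C^{m\times N}$ with $1\le m\le n$. We look for a solution of

$$\sum_{j=1}^N C_{ij}X^{a_j}=0\quad(i=1,\dots,m),\qquad X\in(\mathbb C\setminus\{0\})^n. \tag{1.1}$$

The degrees and the number of isolated solutions can be arbitrarily large for fixed $N$. Below, $\|\cdot\|$ is the 2-norm, $*$ is the conjugate transpose, $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides logarithms of the displayed parameters.

For a system $F(x)=0$ with Jacobian $J$, the modified Levenberg-Marquardt (MLM) method of Fan [7] computes the Levenberg-Marquardt (LM) direction $d$ and a correction $\hat d$ from

$$(J^*J+\lambda I)d=-J^*F(x),\qquad (J^*J+\lambda I)\hat d=-J^*F(x+d). \tag{1.2}$$

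Zhou [21] takes $\lambda$ proportional to $\|F(x)\|$. He accepts $x+d+\hat d$ if it reduces the residual by a fixed factor, and otherwise performs a nonmonotone search along $x+\alpha d+\alpha^2\hat d$. He proves that $\liminf\|J_k^*F_k\|=0$. He also obtains a cubic rate under the local error bound condition of [20], assuming that the iterates converge to a solution.

These two theorems leave a gap, since a stationary point need not be a solution. The proof in [21] indicates where to look: if the residual does not tend to zero, the line search forces $\alpha_k\to0$, and the method becomes an LM iteration with short steps. Our aim is to show that short LM steps, with a suitable scaling, parameter sequence and starting point, close the gap for random systems (1.1) at polynomial cost.

We first recall what is known for other methods. Smale's 17th problem asks for one approximate zero of a random dense system in average polynomial time. It was solved by continuation in the work of Beltrán and Pardo [3], Bürgisser and Cucker [4] and Lairez [11, 12], with extensions to unitarily invariant structured families [5, 10]. These bounds grow with the degree, and a prescribed sparse support is not unitarily invariant. Malajovich [13] asked whether a zero of a random sparse system can be found in average time polynomial in the number of monomials. The bounds in [13, 14] involve condition numbers or invariants of mixed volume type, which need not be polynomial in that number. Real binomial systems are treated in [18]. To our knowledge, no polynomial bound was known for general common supports, for any algorithm.

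We work in logarithmic coordinates. Put $p=n+1\le N$. Let $QU$ be the thin QR factorization of the $N\times p$ matrix with rows $(1,a_j^T)$. The rows of $Q$ have the form $q_j^T=(N^{-1/2},b_j^T)$, where

$$\|q_j\|\le1,\qquad \sum_j b_j=0,\qquad \sum_j b_jb_j^T=I. \tag{1.3}$$

For $x\in\mathbb C^p$, with the exponential taken componentwise, define

$$y=\exp(Qx),\quad F=Cy,\quad Y=\operatorname{diag}(y)Q,\quad J=F'=CY,\quad G=Y^*Y.$$

If $U^{-1}x=(z_0,\dots,z_n)$ and $X_l=e^{z_l}$, then $y_j=e^{z_0}X^{a_j}$. Thus $F(x)=0$ is equivalent to (1.1). For $u=(\sqrt N,0,\dots,0)^T$ we have

$$q_j^Tu=1,\qquad y(x+tu)=e^ty(x),\qquad Yu=y,\qquad Ju=F. \tag{1.4}$$

In particular, no zero of $F$ is isolated. All these functions are defined on $\mathcal M=\mathbb C^p/(2\pi iU\mathbb Z^p)$, which we equip with Lebesgue measure.

**Algorithm 1.1.**

> **Step 1.** Choose $\varepsilon,\delta\in(0,1/2]$ and put $\tau=\log(N\varepsilon^{-1}\delta^{-3/2})$. Let $K\ge8$ be the least integer with
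> $$K/\log^2K\ge N^7\tau^4\varepsilon^{-2}\delta^{-5}. \tag{1.5}$$
> Set $\alpha=\tau/K$ and $\lambda_k=(N/\delta)e^{-2\alpha k}$, so that $\lambda_K=\varepsilon^2\delta^2/N$.
>
> **Step 2.** Draw $x_0\in\mathcal M$ independently of $C$. Its law must be within total variation distance $\delta$ of the density proportional to $e^{-\|y\|^2}\det G$.
>
> **Step 3.** For $k=0,\dots,K-1$, solve
> $$(J_k^*J_k+\lambda_kG_k)d_k=-J_k^*F_k$$
> and set $x_{k+1}=x_k+\alpha d_k$.
>
> **Step 4.** Set $\bar x=x_K-(\log\|y(x_K)\|)u$. From $\bar x$, run the MLM method with the line search of [21]. Use $\lambda=\|F(x)\|$ in (1.2), and take the unit step whenever it halves the residual.

**Remark:** (i) Step 2 amounts to choosing a uniform point of the Newton polytope. Section 4 does this at polynomial cost.

(ii) Step 3 imposes no descent test. In Step 4 we regard $F$ as a real mapping, padded with zero equations to make it square. This does not change (1.2).

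(iii) Our results concern complex solutions and hold with probability $1-O(\delta)$. We do not bound the expected running time. The exponents in our bounds are large and have not been optimized.

The analysis follows the distribution of the iterates. Transporting volume forms by a flow is Moser's idea [16], and transport to zeros by a gradient flow is studied in [17]. The moment map was used for random sparse systems in [15], and the use of a random start with an explicit law comes from [3]. The degrees disappear because of Lemma 2.2(c), an estimate of Chern-Levine-Nirenberg type whose constant depends on neither the support nor the coefficients.

Section 2 proves that Step 3 reaches a small backward error for every coefficient matrix. Section 3 proves cubic convergence to an exact solution for random coefficients. Section 4 counts operations and discusses different supports.

## 2 Global convergence

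Put $r=\|y\|$ and $s_j=\log|y_j|^2=2\operatorname{Re}q_j^Tx$. For $\beta\ge0$, which stands for $1/\lambda$, define

$$\Psi=(y,\sqrt\beta F),\qquad E=\|\Psi\|^2,\qquad H=\Psi'^*\Psi'=G+\beta J^*J,$$

$$\rho_\beta=Z^{-1}e^{-E}\det H,\qquad Z=\int_{\mathcal M}e^{-r^2}\det G.$$

We also write $\rho_\beta$ for the corresponding measure. Let $\Pi$ be the orthogonal projection onto the second block of $\Psi$. The direction in Step 3 is

$$d=-\beta H^{-1}J^*F=-(\Psi'^*\Psi')^{-1}\Psi'^*\Pi\Psi. \tag{2.1}$$

With $\|h\|_H^2=h^*Hh$ and $\nu_j^2=q_j^TH^{-1}q_j$, we have

$$|q_j^Th|\le\nu_j\|h\|_H,\qquad \nu_j\le1/|y_j|,\qquad \|d\|_H\le\sqrt E. \tag{2.2}$$

The second inequality follows from $|y_j||q_j^Th|\le\|Yh\|\le\|h\|_H$. The third holds because $\Psi'd$ is an orthogonal projection of $-\Pi\Psi$.

Let $\Delta=\operatorname{conv}\{b_j\}$, $w_j=|y_j|^2/r^2$ and $\mu=\sum_jw_jb_j$. Then $w_j$ is proportional to $e^{b_j^T\theta}$, where $\theta$ consists of the last $n$ coordinates of $2\operatorname{Re}x$. We use the standard fact that the moment map $\theta\mapsto\mu$ is a diffeomorphism from $\mathbb R^n$ onto the interior of $\Delta$ [8, §4.2].

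**Lemma 2.1.** *The constant $Z$ is finite. Under $\rho_0$, the variables $\operatorname{Im}x$, $r^2$ and $\mu$ are independent. They are, respectively, uniform on the torus, Gamma distributed with shape $p$, and uniform on $\Delta$. The event $\mu\in(1-\delta/N)\Delta$ has probability at least $1-\delta$, and on it*

$$0\le-\log w_j\le N^3/\delta\quad\text{for all }j. \tag{2.3}$$

*Proof.* The gradient of $r^2/2$ with respect to $\operatorname{Re}x$ is

$$\sum_j|y_j|^2q_j=r^2(N^{-1/2},\mu), \tag{2.4}$$

and its derivative is $2G$. Taking (2.4) as a new variable turns $e^{-r^2}\det G\,d(\operatorname{Re}x)$ into a constant multiple of $e^{-r^2}(r^2)^n\,d(r^2)\,d\mu$. This proves the statements about $Z$ and the laws. The event has probability $(1-\delta/N)^n\ge1-\delta$.

For (2.3) we use an entropy argument as in [19]. By (1.3), on this event $\mu$ is a convex combination $\sum_jw_j'b_j$ with all $w_j'\ge\delta/N^2$. Since $\log w_j$ is an affine function of $b_j$,

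$$\sum_jw_j'(-\log w_j)=\sum_jw_j(-\log w_j)\le\log N.$$

All terms are nonnegative, so (2.3) follows. □

**Lemma 2.2.** *For every matrix $C$ and every $\beta>0$, the following hold.*

*(a) $2\beta\,\partial_\beta\rho_\beta+\operatorname{div}(\rho_\beta d)=0$.*

*(b) $\rho_\beta$ is a probability density. Under it, $E$ is Gamma distributed with shape $p$, and $\rho_\beta\{r^2\le t\}\le et$ for $t>0$.*

*(c) For every $j$ and $L>0$,*

$$\int_{\{|s_j|\le L\}}\nu_j^2\,\rho_\beta\le2L.$$

*Proof.* Let $g:\mathcal M\to\mathbb C^p$ be continuously differentiable and put $v=H^{-1}g$. Let $\partial$ denote the matrix of Wirtinger derivatives with respect to $x$. Since $\Psi'^*$ is antiholomorphic and $\Psi''$ is symmetric, differentiating $Hv=g$ gives

$$H\,\partial v+\Psi'^*\Psi''[v,\cdot]=\partial g.$$

The real divergence of $v$ is $2\operatorname{Re}\operatorname{tr}\partial v$. The derivative of $\log\det H$ along $v$ is $2\operatorname{Re}\operatorname{tr}(H^{-1}\Psi'^*\Psi''[v,\cdot])$. By (1.4), $\Psi=\Psi'u$, so the derivative of $E$ along $v$ is $2\operatorname{Re}u^Tg$. Therefore

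$$\operatorname{div}(\rho_\beta H^{-1}g)=2\rho_\beta\operatorname{Re}\big(\operatorname{tr}(H^{-1}\partial g)-u^Tg\big). \tag{2.5}$$

For $g=-\beta J^*F$, the right side is

$$-2\beta\rho_\beta\big(\operatorname{tr}(H^{-1}J^*J)-\|F\|^2\big)=-2\beta\,\partial_\beta\rho_\beta.$$

This proves (a).

Next we justify integration by parts on $\mathcal M$. In this paragraph, constants may depend on the system and on $\beta$. With $b=1+\beta\|C\|^2$, we have $H\preceq bG$ and $r^2\le E\le br^2$. By Lemma 2.1, $(1+E)\rho_\beta$ has an integrable majorant for $\beta$ in any bounded interval. Moreover,

$$\rho_\beta\operatorname{tr}H^{-1}\le Z^{-1}b^{p-1}e^{-r^2}\sum_l\det G^{(l)},$$

where $G^{(l)}$ is $G$ without row and column $l$. Fix the $l$-th coordinate of $\operatorname{Re}x$, and let $\xi$ be the vector (2.4) without its $l$-th component. By strict convexity of $r^2$, $\xi$ is an injective function of the other real coordinates. Its Jacobian is $2^{p-1}\det G^{(l)}$, and $\|\xi\|\le r^2$. So the integral of $e^{-r^2}\det G^{(l)}$ over those coordinates is at most $\int_{\mathbb R^{p-1}}e^{-\|\xi\|}d\xi$. Consequently

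$$\int_{\{\|\operatorname{Re}x\|\le2L\}}\rho_\beta\operatorname{tr}H^{-1}=O(L).$$

Take a smooth cutoff $\vartheta_L$ which equals 1 for $\|\operatorname{Re}x\|\le L$, vanishes for $\|\operatorname{Re}x\|\ge2L$, and has gradient $O(1/L)$. Since $\|v\|^2\le\|v\|_H^2\operatorname{tr}H^{-1}$, the Cauchy-Schwarz inequality gives

$$\Big|\int\vartheta_L\operatorname{div}(\rho_\beta v)\Big|\le O(L^{-1/2})\Big(\int\|v\|_H^2\rho_\beta\Big)^{1/2}.$$

Letting $L\to\infty$, we obtain

$$\int\operatorname{div}(\rho_\beta v)=0 \tag{2.6}$$

whenever $\|v\|_H^2\rho_\beta$ and $\operatorname{div}(\rho_\beta v)$ are integrable.

This applies to $v=d$, by (2.2) and the bound $|\operatorname{div}(\rho_\beta d)|\le2(p+E)\rho_\beta$. So $\int\rho_\beta$ is constant in $\beta$, and its limit at $\beta=0$ is 1. Translation by $tu$, with $t$ real, multiplies both $E$ and $H$ by $e^{2t}$. Hence $Z^{-1}\int e^{-aE}\det H=a^{-p}$ for $a>0$, which identifies the law of $E$. Applying such a translation to $\rho_{\beta/a}$ gives

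$$Z^{-1}\int e^{-ar^2-\beta\|F\|^2}\det(aG+\beta J^*J)=1.$$

Since $m<p$, the matrix $J^*J$ is singular. Thus $\det(aG+\beta J^*J)\ge a\det H$ for $a\ge1$, and $\int e^{-(a-1)r^2}\rho_\beta\le1/a$. The choice $a=1+1/t$ completes (b).

Finally, let $\varphi\ge0$ be continuous with compact support, and put $\psi(s)=\int_{-\infty}^s\varphi$. For $g=\psi(s_j)q_j$, (2.5) reads

$$\operatorname{div}(\rho_\beta H^{-1}g)=2\rho_\beta\big(\varphi(s_j)\nu_j^2-\psi(s_j)\big).$$

By (2.2), both $\varphi(s_j)\nu_j^2$ and $\|H^{-1}g\|_H=\psi(s_j)\nu_j$ are bounded. So (2.6) yields

$$\int\varphi(s_j)\nu_j^2\rho_\beta=\int\psi(s_j)\rho_\beta\le\int_{\mathbb R}\varphi.$$

Let $\varphi$ decrease to the indicator of $[-L,L]$ to obtain (c). □

We now turn to the discrete iteration, under a normalization that can always be arranged by scaling.

**Assumption 2.1.** $\|C\|\le1$.

Put

$$R=N^3\tau^2/\delta^2,\qquad M=2p+4\log K.$$

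Let $\chi_0$ equal 1 on $[-R,R]$, vanish outside $(-2R,2R)$, and be linear on the two remaining intervals. Define $\chi=\prod_j\chi_0(s_j)$ and $\Omega=\{\chi>0\}$.

**Lemma 2.3.** *Let Assumption 2.1 hold. Let $\beta>0$, $\beta'=e^{2\alpha}\beta$ and $T(x)=x+\alpha d(x)$. Then, for every Borel set $B\subset\mathcal M$,*

$$\int_{T^{-1}B}\chi\rho_\beta\le\int_B\chi\rho_{\beta'}+\frac{4\alpha N^{3/2}}{\sqrt R}+O\big(\alpha^2M^2NR(1+\beta)\big).$$

*Proof.* Put $\nu=\max_j\nu_j$, $\gamma=\nu\sqrt{1+\beta}$ and $\Gamma=1+\gamma\sqrt M$. For a sufficiently small absolute constant $c_1$, let

$$\mathcal G=\{x\in\Omega:\ E\le M,\ \alpha\Gamma\le c_1\}.$$

Fix $x\in\mathcal G$ and write nearby points as $x+H(x)^{-1/2}\xi$. Formula (2.1) keeps its second form in the coordinates $\xi$. In these coordinates, $\Psi'(0)$ is an isometry and $\|d(0)\|\le\sqrt M$. With $\circ$ denoting the componentwise product,

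$$y^{(k)}(x+h)[h_1,\dots,h_k]=e^{Qh}\circ Y(x)h_1\circ Qh_2\circ\dots\circ Qh_k.$$

The linear map $y\mapsto\Psi$ has norm at most $\sqrt{1+\beta}$. Hence (2.2) gives

$$\|\Psi''(\xi)\|\le e\gamma,\qquad\|\Psi'''(\xi)\|\le e\gamma^2\qquad\text{for }\|\xi\|\le1/\nu.$$

These bounds hold on the ball $V=\{\|\xi\|\le3\alpha\sqrt M\}$. On $V$ we therefore have $\Psi'^*\Psi'=I+O(\alpha\Gamma)$ and $\|\Psi\|\le2\sqrt M$. Differentiating (2.1), we find that the real derivative of $d$ satisfies

$$\|Dd\|=O(\Gamma)\quad\text{on }V. \tag{2.7}$$

For $0\le t\le\alpha$, put $S_t=I+(e^t-1)\Pi$, $z_t=S_t\Psi(td)$ and $W_t=S_t\Psi'(td)$, where $d=d(0)$. Let $\ell(t)$ be the logarithm of $\rho_{e^{2t}\beta}$ at the point $\xi=td$. Then

$$\ell(t)=\text{const}-\|z_t\|^2+\log\det(W_t^*W_t).$$

The derivative bounds give

$$\|z_t\|+\|\dot z_t\|=O(\sqrt M),\quad\|\ddot z_t\|=O(\sqrt M\,\Gamma),\quad\|\dot W_t\|=O(\Gamma),\quad\|\ddot W_t\|=O(\Gamma^2),$$

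and $W_t^*W_t=I+O(\alpha\Gamma)$. Hence $\ell''=O(M\Gamma+p\Gamma^2)=O(M\Gamma^2)$. By Lemma 2.2(a), $\ell'(0)=-\operatorname{div}d$. By (2.7),

$$\log\det DT(x)=\alpha\operatorname{div}d+O(p\alpha^2\Gamma^2).$$

The first order terms cancel, and we get

$$\rho_{\beta'}(Tx)\det DT(x)\ge\big(1-O(\alpha^2M\Gamma^2)\big)\rho_\beta(x),\qquad x\in\mathcal G. \tag{2.8}$$

We claim that $T$ is injective on $\mathcal G$. Let $Tx=Tx'$ with $x,x'\in\mathcal G$, and choose representatives for which the equality holds in $\mathbb C^p$. Then $h=x'-x=\alpha(d(x)-d(x'))$, and (2.2) gives $\sqrt{1+\beta}\,\|Qh\|_\infty\le2c_1$. Since $Y(x)v=e^{-Qh}\circ Y(x')v$, in the original coordinates we have

$$\|\Psi'(x)v-\Psi'(x')v\|\le4c_1\|v\|_{H(x')}\quad\text{for all }v.$$

Thus $\|v\|_{H(x)}\le2\|v\|_{H(x')}$, and so $\|h\|_{H(x)}\le3\alpha\sqrt M$. This places $x'$ in $V$. By (2.7), $\alpha d$ has Lipschitz constant less than one on $V$, which forces $h=0$.

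Changing variables on $\mathcal G$ and using (2.8), we obtain

$$\int_{T^{-1}B}\chi\rho_\beta\le\int_B\chi\rho_{\beta'}+\rho_\beta(\Omega\setminus\mathcal G)+\int_\Omega|\chi-\chi\circ T|\rho_\beta+O(\alpha^2M)\int_\Omega\Gamma^2\rho_\beta.$$

Lemma 2.2(c) gives $\int_\Omega\nu_j^2\rho_\beta\le4R$. Therefore

$$\int_\Omega\Gamma^2\rho_\beta\le2+8MNR(1+\beta).$$

By Lemma 2.2(b), $\rho_\beta\{E>M\}\le2^pe^{-M/2}\le K^{-2}\le\alpha^2$. Hence

$$\rho_\beta(\Omega\setminus\mathcal G)\le\alpha^2+(\alpha/c_1)^2\int_\Omega\Gamma^2\rho_\beta.$$

Finally, (2.2) gives $|\chi-\chi\circ T|\le(2\alpha/R)\sqrt E\sum_j\nu_j$. By the Cauchy-Schwarz inequality, its integral over $\Omega$ is at most $(2\alpha/R)N\sqrt{4Rp}$. Adding these estimates proves the lemma. □

**Theorem 2.1.** *Let Assumption 2.1 hold. Then, for every Borel set $B\subset\mathcal M$,*

$$\mathbb P(x_K\in B)\le\int_B\chi\rho_{1/\lambda_K}+O(\delta). \tag{2.9}$$

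*In particular, after $K=\tilde O(N^7\varepsilon^{-2}\delta^{-5})$ iterations we have, with probability $1-O(\delta)$,*

$$\|F(x_K)\|\le\varepsilon\|y(x_K)\|.$$

*In that case $x_K$ is an exact zero of a system with the same monomials, whose coefficient matrix is within $\varepsilon$ of $C$.*

*Proof.* With $\rho_0$-probability $1-O(\delta)$, both (2.3) and $\delta\le r^2\le N/\delta$ hold. Then $|s_j|\le R$ for all $j$, so $\chi=1$. Also $\rho_\beta\ge(1-\beta r^2)\rho_0$ and $\int r^2\rho_0=p$. Since $\lambda_0=N/\delta$, Step 2 gives

$$\mathbb P(x_0\in B)\le\int_B\chi\rho_{1/\lambda_0}+O(\delta)\quad\text{for all }B.$$

Now apply Lemma 2.3 successively with $\beta=1/\lambda_k$ for $0\le k<K$. Using $K\alpha=\tau$ and $M=O(N\log K)$, the errors add up to at most

$$\frac{4\tau N^{3/2}}{\sqrt R}+O\Big(\frac{\tau^2M^2NR}{K\lambda_K}\Big)=4\delta+O\Big(\frac{N^7\tau^4\log^2K}{K\varepsilon^2\delta^4}\Big).$$

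This is $O(\delta)$ by (1.5), which proves (2.9).

By (2.9) and Lemma 2.2(b), with probability $1-O(\delta)$ the point $x_K$ satisfies

$$r^2\ge\delta,\qquad E\le N/\delta. \tag{2.10}$$

Then $\|F\|^2/r^2\le\lambda_KN/\delta^2=\varepsilon^2$. The matrix $C-Fy^*/r^2$ annihilates $y$ and is within $\varepsilon$ of $C$. □

## 3 Cubic convergence

A small residual does not by itself imply a nearby solution. In this section we show that, for random coefficients, the Jacobian at $x_K$ is well enough conditioned to give one.

**Assumption 3.1.** The entries of $C$ are independent, and each has a density on $\mathbb C$ bounded by $\phi\ge1$.

Let $P=\beta H^{-1}J^*$, so that $d=-PF$. The matrix $I-JP=(I+\beta JG^{-1}J^*)^{-1}$ is positive definite. We write $\mathbb E$ for expectation over $C$.

**Lemma 3.1.** *Under Assumption 3.1, for every $\beta>0$,*

$$\mathbb E\int r^2\|P\|^2\chi\rho_\beta\le4\pi\phi N^3R,\qquad\mathbb E\int r^2\|I-JP\|\rho_\beta\le\pi\phi N^2/\beta.$$

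*Proof.* Let $f_i$ be the $i$-th component of $F$, and let $g_i$ be the $i$-th row of $J$. Let $H_i$, $\rho^{(i)}$ and $\nu_{ji}$ denote $H$, $\rho_\beta$ and $\nu_j$ for the system in which row $i$ of $C$ is replaced by zero. Then $H=H_i+\beta g_i^*g_i$. With $t_i=1+\beta g_iH_i^{-1}g_i^*$, the rank-one update formulas give

$$\rho_\beta=t_ie^{-\beta|f_i|^2}\rho^{(i)},\qquad Pe_i=\beta H_i^{-1}g_i^*/t_i,\qquad(I-JP)_{ii}=1/t_i,$$

where $e_i$ is the $i$-th unit vector. By the Cauchy-Schwarz inequality, $|q_j^TPe_i|^2\le\beta\nu_{ji}^2/t_i$. Hence

$$|q_j^TPe_i|^2\rho_\beta\le\beta e^{-\beta|f_i|^2}\nu_{ji}^2\rho^{(i)},\qquad(I-JP)_{ii}\,\rho_\beta=e^{-\beta|f_i|^2}\rho^{(i)}. \tag{3.1}$$

On the right sides, only $f_i$ depends on row $i$ of $C$. For fixed $x$, the variable $f_i=\sum_jC_{ij}y_j$ has density at most $\phi/\max_j|y_j|^2\le\phi N/r^2$. Therefore

$$\mathbb E\,e^{-\beta|f_i|^2}\le\frac{\pi\phi N}{\beta r^2}.$$

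Lemma 2.2 holds for every coefficient matrix, so $\int\rho^{(i)}=1$ and $\int\chi\nu_{ji}^2\rho^{(i)}\le4R$. Since $Q$ has orthonormal columns, $\|P\|^2\le\sum_{i,j}|q_j^TPe_i|^2$. Also $\|I-JP\|\le\sum_i(I-JP)_{ii}$. Both estimates now follow from (3.1) by Tonelli's theorem. □

The next lemma is a quantitative, full row rank case of the local results in [7, 21]. It does not assume that the iterates converge.

**Lemma 3.2.** *There is an absolute constant $c_2>0$ with the following property. Let $\|C\|\le1$ and $\|y(\bar x)\|=1$. Suppose that the $m$ singular values of $J(\bar x)$ are at least $\omega\in(0,1]$, and that $\|F(\bar x)\|\le c_2\omega^2$. Then Step 4 takes only unit steps. Its iterates terminate at, or converge to, a zero $x^\star$ of $F$, and consecutive iterates $x,x_+$ satisfy*

$$\|F(x_+)\|=O(\omega^{-4})\|F(x)\|^3,\qquad\|x_+-x^\star\|=O(\omega^{-5})\|x-x^\star\|^3.$$

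*Proof.* On the unit ball about $\bar x$ we have $|y_j|\le e$, so $\|J\|\le e$ and $\|F''\|\le e$. Thus the singular values of $J$ are at least $\omega/2$ within distance $\omega/6$ of $\bar x$. In that region, $J^*F=0$ implies $F=0$.

Let $\|x-\bar x\|\le\omega/12$ and $\lambda=\|F(x)\|=\eta\omega^2$, with $0<\eta\le c_2$. The matrix $P_0=J^*(JJ^*+\lambda I)^{-1}$ satisfies

$$\|P_0\|\le2/\omega,\qquad\|I-JP_0\|\le4\eta.$$

The steps in (1.2) are $d=-P_0F(x)$ and $\hat d=-P_0F(x+d)$. By Taylor's formula we obtain, in turn,

$$\|d\|\le2\eta\omega,\qquad\|F(x+d)\|=O(\eta^2\omega^2),\qquad\|\hat d\|=O(\eta^2\omega),$$

$$\|F(x+d+\hat d)\|\le4\eta\|F(x+d)\|+e(\|d\|+\|\hat d\|)\|\hat d\|=O(\eta^3\omega^2).$$

For small $c_2$ the residual is at least halved, so the unit step is accepted. The step lengths then sum to $O(c_2\omega)\le\omega/12$, and by induction the argument applies to every iterate. The iterates converge to a zero $x^\star$ with $\|x-x^\star\|=O(\|F(x)\|/\omega)$. The last estimate of the lemma follows from $\|F(x)\|\le e\|x-x^\star\|$. □

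**Theorem 3.1.** *There is an absolute constant $c_3>0$ with the following property. Let Assumption 3.1 hold, and choose $\varepsilon$ so that*

$$\varepsilon\tau^2\le\frac{c_3\delta^3}{\phi N^6}. \tag{3.2}$$

*Then, with probability at least $1-\mathbb P(\|C\|>1)-O(\delta)$ over $C$ and $x_0$, Step 4 takes only unit steps and converges cubically to a solution of (1.1), or terminates at one. Condition (3.2) can be met with*

$$K=\tilde O(\phi^2N^{19}\delta^{-11}),$$

*whatever the exponents $a_1,\dots,a_N$ are.*

*Proof.* Let $\beta=1/\lambda_K$. For each $C$, let $B_C$ be the set of points at which (2.10) or one of the inequalities

$$r^2\|P\|^2\le\phi N^3R/\delta,\qquad r^2\|I-JP\|\le\phi N^2\lambda_K/\delta$$

fails. Lemmas 2.2 and 3.1 and Markov's inequality give $\mathbb E\int_{B_C}\chi\rho_\beta=O(\delta)$. Applying (2.9) conditionally on $C$, we get

$$\mathbb P(\|C\|\le1,\ x_K\in B_C)=O(\delta).$$

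Suppose that $\|C\|\le1$ and $x_K\notin B_C$. Then $\|I-JP\|\le\phi N\varepsilon^2\le1/2$ at $x_K$. Thus $P(JP)^{-1}$ is a right inverse of $J(x_K)$ with norm at most $2\|P\|$. By (1.4), $\|y(\bar x)\|=1$, $\|F(\bar x)\|\le\varepsilon$ and $J(\bar x)=J(x_K)/r$. The singular values of $J(\bar x)$ are therefore at least $1/(2r\|P\|)\ge\omega$, where

$$\omega^2=\frac{\delta}{4\phi N^3R}=\frac{\delta^3}{4\phi N^6\tau^2}.$$

By (3.2), $\varepsilon\le4c_3\omega^2$, so Lemma 3.2 applies if $c_3$ is small. Since $\tau$ is logarithmic in $1/\varepsilon$, we can satisfy (3.2) with $1/\varepsilon=\tilde O(\phi N^6\delta^{-3})$. The bound on $K$ follows from (1.5). □

## 4 Complexity

We count real arithmetic operations, comparisons, square roots, complex exponentials, real logarithms and uniform random numbers at unit cost. The QR factorization and each iteration cost $O(Nn^2)$ operations. It remains to implement Step 2.

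We use two known algorithms. Given a convex body with a membership oracle and concentric inscribed and circumscribed balls, one can sample within total variation distance $\delta$ of the uniform law. The cost is polynomial in the dimension, the ratio of the radii and $1/\delta$ [6]. The ellipsoid method minimizes a convex function on a ball to absolute error $\eta$. Its cost is polynomial in the dimension and in the logarithms of $1/\eta$, the radius and a Lipschitz constant [9].

**Lemma 4.1.** *Step 2 can be carried out with a number of operations polynomial in $N$ and $1/\delta$.*

*Proof.* It suffices to achieve distance $O(\delta)$. By Lemma 2.1, we can sample $\operatorname{Im}x$ and $r^2$ exactly. Together with $\theta$, they determine $x$.

For a unit vector $v$, the numbers $b_j^Tv$ have sum zero and sum of squares one. Their positive parts thus sum to at least $1/2$. Hence $\Delta$ lies between the balls of radii $1/(2N)$ and $1$ about the origin. Rounding the $b_j$ to $O(\log(N/\delta))$ bits changes the uniform law by at most $\delta$, and makes membership a linear program of polynomial size. So we can sample $\mu$ within distance $O(\delta)$.

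The corresponding $\theta$ minimizes the convex, 2-Lipschitz function

$$\log\sum_je^{b_j^T\theta}-\mu^T\theta.$$

Its Hessian $\Sigma(\theta)$ satisfies $v^T\Sigma v=\min_t\sum_jw_j(b_j^Tv-t)^2$. Together with (1.3), this gives

$$\Sigma(0)=I/N,\qquad\Sigma(\theta+h)\succeq e^{-2\|h\|}\Sigma(\theta). \tag{4.1}$$

When (2.3) holds, the numbers $b_j^T\theta$ have sum zero and differ by at most $N^3/\delta$. Hence $\|\theta\|\le\varrho:=N^4/\delta$. On the ball of radius $\varrho$, the modulus of strong convexity is at least $e^{-2\varrho}/N$. With $\zeta=\delta/N^2$, the ellipsoid method therefore finds $\tilde\theta$ satisfying $\|\tilde\theta-\theta\|\le\zeta^2$ at polynomial cost.

Return $\tilde\theta+\zeta\xi$, where $\xi$ is an independent standard normal vector. Its law is within $O(\delta)$ of that of $\theta+\zeta\xi$, with $\theta$ exactly distributed. The exact density of $\theta$ is proportional to $\det\Sigma(\theta)$. By (4.1), translation by $h$ changes this law by at most $2n\|h\|$ in total variation. So adding $\zeta\xi$ changes it by at most $2n^{3/2}\zeta\le2\delta$. □

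**Theorem 4.1.** *Let the coefficient matrix of (1.1) be $\bar C+\sigma\Xi$, where $\|\bar C\|\le1$, $0<\sigma\le1$, and $\Xi$ has independent standard complex Gaussian entries. Divide it by $1+\sigma N/\sqrt\delta$, and choose $\varepsilon$ as in the proof of Theorem 3.1. Then Steps 1–3 use a number of operations polynomial in $N$, $1/\sigma$ and $1/\delta$, independently of the exponents. With probability $1-O(\delta)$, Step 4 then takes only unit steps and converges cubically to a solution, or terminates at one.*

*Proof.* Since $\mathbb E\|\Xi\|^2\le N^2$, the scaled matrix has norm at most one with probability at least $1-\delta$. It satisfies Assumption 3.1 with $\phi=(\sigma^{-1}+N\delta^{-1/2})^2$. Apply Theorem 3.1 and Lemma 4.1. □

The case $\bar C=0$, $\sigma=1$, $m=n$ gives a high-probability answer to Malajovich's question for a common support and standard Gaussian coefficients.

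Finally, we consider equations with different supports. Assumption 3.1 excludes them, because some entries of $C$ are then zero. Their difficulty is related to the following problem.

> **(CC)** Given $h\in\mathbb Z^n$ and $v_{ij}\in\mathbb Z^n$ ($1\le i\le n$, $0\le j\le n$), where for each $i$ the vectors $v_{i0},\dots,v_{in}$ span $\mathbb R^n$ and sum to zero, find indices $j(i)$ with $h\in\operatorname{cone}\{v_{i,j(i)}\}$.

This includes the colorful Carathéodory problem for $n+1$ rational simplices with the origin in their interiors. Indeed, rescale the vertices by positive factors and take $-h$ to be a vertex of the last simplex. The complexity of that problem was raised by Bárány and Onn [2], and we know of no polynomial algorithm for it. A related connection between colorful simplices and Minkowski sums appears in [1].

**Theorem 4.2.** *Consider square sparse systems with arbitrary supports and independent standard complex Gaussian coefficients, which almost surely have a solution with nonzero coordinates. Suppose that a randomized algorithm, running in time polynomial in the bit size of the supports, returns with probability at least $9/10$ the numbers $\log|X_l|$ for one such solution, each with error at most one. Then (CC) can be solved in expected polynomial time in the same model.*

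*Proof.* Let $V=\max\|v_{ij}\|$, and let $L$ be a positive integer. In the unknowns $t,S_i,W_{ij}$, take a Gaussian system consisting of one binomial, $n(n+1)$ trinomials and $n$ further binomials. Choose the supports so that, after division by one coefficient in each equation, the system reads

$$t=\kappa_0,\qquad W_{ij}=\kappa_{ij}(S_i-\zeta_{ij}),\qquad\prod_{i,j}W_{ij}^{(v_{ij})_l}=\kappa_l\,t^{Lh_l}\quad(1\le l\le n).$$

Each $\kappa$ and $\zeta$ is a quotient of two independent standard complex Gaussians.

As functions of $S$, the logarithms of the $n$ products have a Jacobian with columns $\sum_jv_{ij}/(S_i-\zeta_{ij})$. Choose linearly independent vectors $v_{ij}$, one for each $i$, and let each $S_i$ approach the corresponding $\zeta_{ij}$. The Jacobian is then nonsingular. So the image of the product map contains a nonempty Zariski open set. Since $\kappa_1,\dots,\kappa_n$ are independent of the other data and have a joint density, a solution with nonzero coordinates exists almost surely.

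With probability at least $0.99$, all the numbers $|\kappa|^{\pm1}$, $|\zeta_{ij}|$ and $|\zeta_{ij}-\zeta_{ij'}|^{-1}$, $j\ne j'$, are at most $D=(2n)^{O(1)}$. Fix $i$, and leave out the point $\zeta_{ij}$ nearest to $S_i$. The distances from $S_i$ to the other points are at least $1/(2D)$ and differ by at most $2D$. Their ratios are thus at most $1+4D^2$. Let $j(i)$ be the index of the smallest returned approximation to $\log|W_{ij}|$. It follows that

$$\log|W_{ij}|=m_i-\eta_i\mathbf 1_{\{j=j(i)\}}+O(\log D)$$

for some $m_i\in\mathbb R$ and $\eta_i\ge0$. Taking logarithms of absolute values in the last $n$ equations, and using $\sum_jv_{ij}=0$, we obtain

$$-\sum_i\eta_iv_{i,j(i)}=Lh\log|t|+O(n^2V\log D).$$

With probability $1/5$ we have $|t|\le1/2$. In that case $h$ is within $O(n^2V\log D/L)$ of the chosen cone.

If $h$ is outside this cone, its distance to the cone equals its distance to the span of a face. That distance is at least $V^{-n}$, because its square is a quotient of positive integer Gram determinants with denominator at most $V^{2n}$. Choose $L$ to be a sufficiently large multiple of $n^2V^{n+1}\log D$, rounded up. Then $L$ has polynomial bit size, and the chosen indices solve (CC) with probability at least $0.2-0.1-0.01$. We check them by linear programming and repeat on failure. □
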